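# Dimension-free query complexity in noiseless global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a function $f$ of bounded norm in a reproducing-kernel Hilbert space (RKHS) on the unit ball of $\mathbb R^d$, given exact evaluations. For deterministic strategies, even estimating $\min f$ is as hard as approximating $f$ uniformly, and adaptivity does not help. We show that both statements fail for randomized strategies, for every non-constant isotropic kernel valid in all dimensions.

The value $\min f$ can be estimated to within $\varepsilon$ from a number of evaluations which does not depend on $d$. We determine this number up to constant powers: it is $\varepsilon^{-\Theta(1)}$ for the Gaussian kernel, and $\exp(\Theta(\varepsilon^{-2/\nu}))$ for the Matérn kernel of smoothness $\nu$.

An $\varepsilon$-minimizer can then be found with one further round of evaluations. For the Gaussian kernel, the total cost is $O(d\log(1/\varepsilon)+\varepsilon^{-C})$. Any one-round strategy, and any strategy approximating $f$ uniformly, needs $\Omega(d/\varepsilon^2)$.

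## 1 Introduction

Let $f$ be an unknown function on the unit ball $X\subset\mathbb R^d$, which we can evaluate exactly, but only at great expense. We would like to know how low $f$ gets, and where. We do not assume that $f$ is convex. As is usual in Bayesian optimization, we assume only that it has bounded norm in the RKHS of a standard kernel. How many evaluations do we need when $d$ is large?

For fixed $d$, the answer is known. With a Matérn kernel of smoothness $\nu$, the minimax error after $n$ evaluations is $\Theta(n^{-\nu/d})$, and is attained by fixing the design in advance and minimizing a uniformly accurate interpolant (Bull, 2011, Theorem 1). This rate, however, says little until $n$ is exponential in $d$.

For deterministic strategies, the picture is similar in every dimension. Finding a minimizer, estimating the minimum, and approximating $f$ uniformly are essentially equivalent problems, and adaptive designs are no better than fixed ones (Wasilkowski, 1984; Novak, 1988). Their cost can be bounded below using the eigenvalues of the kernel (Kuo et al., 2008), or metric entropy (Xu et al., 2022). Even for the Gaussian kernel, it is not bounded by any polynomial in $d$ and $1/\varepsilon$ (Chen et al., 2023).

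Most work in high dimensions therefore assumes further structure, for example that $f$ is additive (Kandasamy et al., 2015), or varies in only a few directions (Wang et al., 2016; Cartis et al., 2024). Yet Hvarfner et al. (2024) find that standard models perform well without such structure, provided the length-scale grows in proportion to the diameter of the domain. This is the scaling we will study.

We may ask, then, whether the deterministic theory also describes randomized strategies. Two lines of work suggest it might not. Kunsch (2018) shows that in certain RKHSs, $O(\varepsilon^{-2}d\log d)$ random measurements give a uniform approximation, although these measurements are general linear functionals rather than evaluations. Secondly, some optimal values can be estimated from a sample of constant size. This is true of dense constraint-satisfaction problems (Goldreich et al., 1998; Alon et al., 2003), quadratic programs (Hayashi and Yoshida, 2016), and eigenvalues of matrices of bounded Frobenius norm (Andoni and Nguyen, 2013; Swartworth and Woodruff, 2023). These results concern polynomials of fixed degree. To our knowledge, it has remained open whether anything similar holds over an RKHS ball, whose members may have narrow peaks in unknown directions.

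We show that it does. For every isotropic kernel valid in all dimensions, $\min f$ can be estimated from a number of evaluations independent of $d$, and we give lower bounds matching this number up to constant powers. We then show that a minimizer can be recovered in one further round, at a small cost per dimension. Finally, we show that this second round is essential, and that optimization is polynomially easier than uniform approximation.

Table 1 lists our main notation. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. The letters $c$ and $C$ denote positive absolute constants, whose values may change between appearances.

In Section 2, we describe the kernels and strategies considered. Section 3 gives our results, and Section 4 the questions they leave open. Proofs are in Appendix A.

| Symbol | Meaning |
|---|---|
| $X$, $S$ | unit ball and unit sphere of $\mathbb R^d$, $d\ge3$ |
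| $K$, $\mathcal H$ | kernel, and its RKHS on $X$ |
| $\omega_j$, $k(\varepsilon)$ | weights and effective degree of $K$ |
| $n_{\rm val}$ | evaluations needed to estimate $\min f$ |
| $n_{\rm opt}$ | evaluations needed to find a near-minimizer |
| $n_{\rm fix}$ | the same, using one round |
| $n_{\rm app}$ | evaluations needed to approximate $f$ uniformly |

*Table 1: Notation*

## 2 The Optimization Problem

### 2.1 Kernels

To compare different dimensions, we need a kernel defined in all of them. By Schoenberg (1938), the continuous isotropic correlation kernels with this property are the mixtures
$$K(x)=\int e^{-t|x|^2/2}\,d\mu(t),$$
where $\mu$ is a probability measure on $[0,\infty)$. We fix such a kernel, with $\mu\ne\delta_0$, and let $\mathcal H$ be its RKHS on $X$.

On the sphere, we have
$$K(\theta-\theta')=\sum_{j\ge0}\omega_j(\theta\cdot\theta')^j,\qquad \omega_j:=\int e^{-t}\frac{t^j}{j!}\,d\mu(t).$$
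The weights $\omega_j$ are positive, sum to one, and do not depend on $d$.

**Definition 1.** The *effective degree* $k(\varepsilon)$ is the least integer $k\ge1$ for which $\sum_{j>k}\omega_j\le\varepsilon^2$.

For the Gaussian kernel with length-scale $\ell$, $\mu$ is a point mass at $\ell^{-2}$, so as $\varepsilon\to0$,
$$k(\varepsilon)\sim\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
For the Matérn kernel of smoothness $\nu$, $\mu$ is an inverse-gamma law of shape $\nu$. Then $\sum_{j>k}\omega_j=\Theta(k^{-\nu})$, and $k(\varepsilon)=\Theta(\varepsilon^{-2/\nu})$.

### 2.2 Strategies

A strategy chooses points $x_1,\dots,x_n\in X$, observes the values $f(x_i)$, and then gives an answer. Each choice may depend on earlier observations, and on randomness independent of $f$. A strategy has *one round* if all its points are chosen before any value is seen, and *two rounds* if it may then choose one further batch.

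**Definition 2.** For $0<\varepsilon<1$, let $n_{\rm val}(\varepsilon,d)$, $n_{\rm opt}(\varepsilon,d)$ and $n_{\rm app}(\varepsilon,d)$ be the least $n$ for which some strategy returns, respectively:

1. a number within $\varepsilon$ of $\min f$;
2. a point $x\in X$ with $f(x)\le\min f+\varepsilon$; or
3. a function within $\varepsilon$ of $f$ in supremum norm,

with probability at least $3/4$, for every $f$ with $\|f\|_{\mathcal H}\le1$. Define $n_{\rm fix}$ in the same way as $n_{\rm opt}$, allowing only one-round strategies.

Balls of other radii are covered by rescaling $\varepsilon$. Since we may evaluate $f$ at a reported point, $n_{\rm val}\le n_{\rm opt}+1$.

## 3 Query Complexity

### 3.1 Minimum Values

With fewer than $d$ evaluations, we cannot even measure a gradient. We can nevertheless estimate the global minimum.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every kernel as above, $d\ge3$ and $0<\varepsilon<1$,*
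$$n_{\rm val}(\varepsilon,d)\le(2^k/\varepsilon)^C,\qquad k=k(c\varepsilon).$$
*The bound is attained by a one-round strategy, depending on the kernel only through $k$.*

When $d$ is large, the strategy will typically never evaluate $f$ near a minimizer. At a random point, the degree-$j$ part of $f$ has size only about $d^{-j/2}$. However, exact evaluations around a circle let us cancel all lower degrees, while the higher degrees are smaller still.

We can thus measure directional derivatives of each part of $f$ at random points. We show that some combination of the corresponding gradients is close to a minimizer. We cannot afford to compute these gradients, but a few of their inner products are enough to predict the value at every such combination.

Both factors in Theorem 1 are necessary.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for $d\ge C\varepsilon^{-2}$:*

1. *if $k\ge2$ and $\sum_{k\le j\le\sqrt d}\omega_j\ge C\varepsilon^2$, then $n_{\rm val}(\varepsilon,d)\ge c2^{k/3}$; and*
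2. *if $\omega_1\ge C\varepsilon^2$, then $n_{\rm val}(\varepsilon,d)\ge c\omega_1\varepsilon^{-2}$.*

For any kernel, and $\varepsilon$ small, we therefore have
$$c\big(k(C\varepsilon)+\log(1/\varepsilon)\big)\le\log\sup_d n_{\rm val}(\varepsilon,d)\le C\big(k(c\varepsilon)+\log(1/\varepsilon)\big).$$

**Corollary 1.** *As $\varepsilon\to0$, $\sup_d n_{\rm val}(\varepsilon,d)$ is $\varepsilon^{-\Theta(1)}$ for a Gaussian kernel, and $\exp(\Theta(\varepsilon^{-2/\nu}))$ for a Matérn kernel of smoothness $\nu$.*

### 3.2 Minimizers

Locating the minimum must cost more, as the answer has $d$ coordinates. We might expect to pay the price in Theorem 1 for each of them. In fact, we need pay it only once.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, in the setting of Theorem 1,*
$$n_{\rm opt}(\varepsilon,d)\le4kd+(2^k/\varepsilon)^C,\qquad k=k(c\varepsilon),$$
*and the bound is attained in two rounds. Conversely, if $\omega_1\ge C\varepsilon^2$ and $d\ge C$, then $n_{\rm opt}(\varepsilon,d)\ge d/4-1$.*

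After adding a small penalty, a minimizer is parallel to the gradient at that point. The first round gives us a low-dimensional projection of a near-minimizer, and from it we construct a point, far outside $X$, with almost the same gradient. The second round measures that gradient by extrapolation. The general plan, of solving a problem on a sample and then extending the solution coordinatewise, goes back to Goldreich et al. (1998) and Arora et al. (1999).

For a Gaussian kernel, we obtain
$$n_{\rm opt}(\varepsilon,d)=O\left(\frac{d\log(1/\varepsilon)}{\log\log(1/\varepsilon)}+\varepsilon^{-C}\right).$$
For a Matérn kernel, the cost is $O(d\varepsilon^{-2/\nu})+\exp(O(\varepsilon^{-2/\nu}))$. By Theorem 2, the exponential term is unavoidable once $d$ exceeds a fixed power of $1/\varepsilon$.

### 3.3 Fixed Designs and Uniform Approximation

The classical rate-optimal method fixes its design in advance, and approximates $f$ everywhere. In high dimensions, either feature alone is enough to make it suboptimal.

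**Theorem 4.** *There are absolute constants $c,C>0$ such that, if $d\ge C\varepsilon^{-2}$ and $\omega_2\ge C\varepsilon^2$,*
$$\min\big(n_{\rm fix}(\varepsilon,d),\,n_{\rm app}(\varepsilon,d)\big)\ge c\,\omega_2\,d/\varepsilon^2.$$

For example, take a Gaussian kernel, and a budget of $d\log d$ evaluations. By Theorem 3, two rounds reach error $d^{-c}$. With one round, the error is $\Omega((\log d)^{-1/2})$, as is the error of any uniform approximation, however its design is chosen.

## 4 Conclusions

We have shown that the cost of noiseless global optimization has two parts. The global search may be expensive, but its cost is bounded independently of $d$. The dimension enters only when we ask for the coordinates of the solution. Random, adaptive designs thus have an advantage even in the worst case.

Our bounds are not sharp in every respect. The coefficient of $d$ in $n_{\rm opt}$ lies between a constant and $4k(c\varepsilon)$, and we do not know where. We have also made no attempt to optimize the exponent $C$. For fixed $\varepsilon$ our strategies need only polynomially many operations in $d$, but they include an exhaustive search which is very costly in $\varepsilon$, and we do not propose them for practical use.

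The proofs rely on the symmetry of the domain. The upper bounds apply equally on the sphere, to any kernel $\sum_j\omega_j(\theta\cdot\theta')^j$ with non-negative weights summing to one, but we have not treated the cube. They also rely on accurate evaluations, as our difference formulas have weights of order $d^{k/2}$. It would be interesting to know how the complexity changes as a small amount of noise is introduced.

## A Proofs

### A.1 Harmonic Expansions

We first recall some facts about spherical harmonics (Atkinson and Han, 2012, §2). Let $H_j$ be the space of homogeneous harmonic polynomials of degree $j$. The $H_j$ are irreducible and pairwise inequivalent under the orthogonal group, also over $\mathbb C$. Their dimensions $N_j$ are non-decreasing, and satisfy
$$\binom{d+j-2}{j}\le N_j\le\binom{d+j-1}{j}.\tag{1}$$

Let $\|\cdot\|_2$ be the $L^2$ norm under the uniform law on a sphere. In a rotation-invariant space of continuous functions of dimension $N$, we have $\sup p^2\le N\|p\|_2^2$.

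Each $p\in H_j$ has the form $p(x)=T\cdot x^{\otimes j}$, for a symmetric traceless tensor $T$; we write $|p|_F:=|T|$. Dot products are bilinear, so this formula extends $p$ to $\mathbb C^d$. We have $\|p\|_2^2=j!\,|p|_F^2/\prod_{i<j}(d+2i)$, where products start from $i=0$. Hence by (1),
$$2^{-j}|p|_F^2\le N_j\|p\|_2^2\le|p|_F^2.\tag{2}$$

Until Section A.4, we assume $\|f\|_{\mathcal H}\le1$, fix $0<\varepsilon\le1/31$, and set $k=k(\varepsilon)$. We will give strategies with error at most $31\varepsilon$, which suffices after rescaling $\varepsilon$.

**Lemma 1.** *For $0<r\le1$, expand $h(\theta):=f(r\theta)$ on $S$ as $\sum_jh_j$, with $h_j\in H_j$. The numbers $\beta_j:=N_j^{1/2}\|h_j\|_2$ satisfy*
$$\sum_j\beta_j\le1,\qquad\sum_{j>k}\beta_j\le\varepsilon.$$
*Furthermore, $|f(x)-f(y)|\le3\varepsilon$ whenever $|x-y|\le\varepsilon/\sqrt{8k}$.*

*Proof.* We have $K(r\theta-r\theta')=\mathbb E(\theta\cdot\theta')^J$, where $J$ is Poisson with mean $tr^2$, and $t\sim\mu$. As $r\le1$, $\mathbb P(J>k)\le\varepsilon^2$.

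Let $Q_j$ be the reproducing kernel of $H_j\subset L^2(S)$, divided by $N_j$. The kernel $(\theta\cdot\theta')^i$ is positive semi-definite, rotation-invariant, and one on the diagonal, so is a convex combination of $Q_0,\dots,Q_i$. Thus $K(r\theta-r\theta')=\sum_j\lambda_jQ_j(\theta,\theta')$, with $\sum_j\lambda_j=1$ and $\sum_{j>k}\lambda_j\le\varepsilon^2$. In the RKHS of this kernel, $h$ has squared norm $\sum_j\beta_j^2/\lambda_j\le1$. The first claim follows by Cauchy–Schwarz.

By Chebyshev's inequality, a Poisson variable of mean at least $8k$ exceeds $k$ with probability at least $1/2$. Hence $\mu(t>8k)\le2\varepsilon^2$, and
$$|f(x)-f(y)|^2\le2-2K(x-y)\le8k|x-y|^2+4\varepsilon^2.\qquad\square$$

Now fix $r$, and define the harmonic polynomial $F:=\sum_{j\le k}h_j$. As $\sup_S|h_j|\le\beta_j$, we have $|F-h|\le\varepsilon$ on $S$. By the maximum principle, $\min_XF=\min_SF$.

By (2), $|h_j|_F\le2^{j/2}$, so $F$ and its first two derivatives are bounded by $C^k$ on the ball of radius 4. The partial derivatives of $h_j$ lie in $H_{j-1}$, and
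$$\sum_{i=1}^d|\partial_ih_j|_F^2=j^2|h_j|_F^2\le j^22^j.\tag{3}$$

We next show that high degrees are uniformly small on a random subspace. For a subspace $E$, set
$$A_j(E):=\sum_{i\ge j}\sup_{S\cap E}|h_i|.$$

**Lemma 2.** *Let $E$ be a uniformly random subspace of dimension $q$, where $2\le q<d$. For $p\in H_j$,*
$$\mathbb E\sup_{S\cap E}p^2\le\left(\frac{2(q+j)}d\right)^j|p|_F^2,\qquad\mathbb EA_j(E)^2\le\left(\frac{2(q+j)}d\right)^j.$$

*Proof.* The homogeneous polynomials of degree $j$ on $E$ form a rotation-invariant space of dimension $\binom{q+j-1}j$. A uniform point of $S\cap E$ is unconditionally uniform on $S$, so by (1),
$$\mathbb E\sup_{S\cap E}p^2\le\binom{q+j-1}j\|p\|_2^2\le N_j\|p\|_2^2\prod_{i<j}\frac{q+i}{d-1+i}.$$
The first claim follows from (2). The product is non-increasing in $j$, so the second follows from Lemma 1 and Minkowski's inequality. $\square$

These bounds extend to complex points. Let $p$ be a homogeneous polynomial of degree $j$, possibly vector-valued. By polarization, its symmetric $j$-linear form on $E$ has norm at most $e^j\sup_{S\cap E}|p|$. Splitting into real and imaginary parts, we find that for $z,z'$ in the complex span of $E$, of norm at most $s$,
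$$|p(z)-p(z')|\le C^js^{j-1}|z-z'|\sup_{S\cap E}|p|.\tag{4}$$

A *frame* will be an orthonormal pair $(a,b)$ in $\mathbb R^d$, which we identify with $w:=(a+\mathrm ib)/\sqrt2$. Note that
$$a\cos\phi+b\sin\phi=(e^{-\mathrm i\phi}w+e^{\mathrm i\phi}\bar w)/\sqrt2.\tag{5}$$

**Lemma 3.** *For a uniformly random frame $w$, $p\in H_j$ and $x\in\mathbb R^d$,*
$$N_j\mathbb E[p(w)(\bar w\cdot x)^j]=p(x),\qquad N_j\mathbb E|p(w)|^2=|p|_F^2,$$
*and $N_j^{1/2}(\bar w\cdot x)^j$ has $L^4$ norm at most $(\sqrt2|x|)^j$.*

*Proof.* As $w\cdot w=0$ and $|w|=1$, $w^{\otimes j}$ is a symmetric traceless tensor of norm one. Its second-moment operator on the space of such tensors has trace one, and commutes with rotations. By Schur's lemma it equals $I/N_j$, giving both identities.

For $|x|=1$, $2|w\cdot x|^2$ has law $\mathrm{Beta}(1,d/2-1)$. Hence by (1),
$$N_j^2\,\mathbb E|w\cdot x|^{4j}=\frac{N_j^2\,(2j)!}{\prod_{i<2j}(d+2i)}\le\binom{2j}j\le4^j.\qquad\square$$

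Although $w$ is complex, we can measure derivatives there using real evaluations.

**Lemma 4.** *Let $a,b,\xi$ be orthonormal vectors in a subspace $E$. From $4k$ evaluations of $h$, we can compute numbers $D_j(w,\xi)$, $1\le j\le k$, satisfying*
$$|D_j(w,\xi)-\xi\cdot\nabla h_j(w)|\le2^jA_{j+1}(E).$$

*Proof.* Set $\theta_\pm(\phi):=(\pm\xi+a\cos\phi+b\sin\phi)/\sqrt2\in S\cap E$, $\phi_l:=\pi l/k$, and
$$D_j:=\frac{2^{j-3/2}}{2k}\sum_{l=1}^{2k}e^{\mathrm i(j-1)\phi_l}\big(h(\theta_+(\phi_l))-h(\theta_-(\phi_l))\big).$$
By (5), $h_i(\theta_+)-h_i(\theta_-)$ is a trigonometric polynomial of degree at most $i-1$. Its coefficient of $e^{-\mathrm i(i-1)\phi}$ is $2^{3/2-i}\,\xi\cdot\nabla h_i(w)$. The terms $h_i$ with $i<j$ thus contribute nothing to $D_j$, and $h_j$ contributes $\xi\cdot\nabla h_j(w)$. The remaining terms contribute at most $2^jA_{j+1}(E)$. $\square$

### A.2 Minimum Values

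We now fix the parameters
$$M:=2^k/\varepsilon,\qquad\eta:=M^{-C_0},\qquad m:=\lceil\eta^{-4}\rceil,\qquad d_0:=(M/\eta)^{C_1},$$
where $C_0$ and $C_1$ are large absolute constants. No other constant will depend on them, so we may assume errors of the form $M^C\sqrt\eta$ are at most $\varepsilon$.

Call an event *likely* if it fails with probability at most $M^{-10}$. By Markov's inequality, a non-negative variable is likely to be at most $M^{10}$ times its mean. We will use fewer than $M^3$ likely events in total, and $M\ge62$, so with probability at least $0.99$ they all occur.

We will also need a law of large numbers. For i.i.d. $Z_l$ in a Euclidean space, symmetrization gives
$$\mathbb E\Big|\frac1m\sum_{l=1}^mZ_l-\mathbb EZ_1\Big|\le\frac2m\mathbb E\Big(\sum_l|Z_l|^2\Big)^{1/2}\le\frac2m\mathbb E\Big(\sum_l|Z_l|^{4/3}\Big)^{3/4}\le2\eta\|Z_1\|_{L^{4/3}}.\tag{6}$$

To prove Theorem 1, we first show that $F(x)$ can be predicted from a few inner products with $x$. We use the median-of-means method of Nemirovsky and Yudin (1983).

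**Lemma 5.** *Let $\mathcal X$ be a fixed finite set of points of norm at most 2. Draw $B\ge8\log(M^{10}\#\mathcal X)$ batches of $m$ independent uniform frames, and for each frame $w$, evaluate $h$ at $2k+1$ points determined by $w$. The following is then likely. For every $x\in\mathcal X$, given any numbers within $\eta/\sqrt{d+k}$ of the products $\bar w\cdot x$, we can compute $F(x)$ to within $C^k\eta$.*

*Proof.* For $0\le j\le k$, set $\phi_l:=2\pi l/(2k+1)$, and
$$L_jh:=\frac{2^{j/2}}{2k+1}\sum_{l=0}^{2k}e^{\mathrm ij\phi_l}h(a\cos\phi_l+b\sin\phi_l).$$
By (5), $L_jh_i=0$ for $i<j$, and $L_jh_j=h_j(w)$. Each evaluation point is uniform on $S$, so
$$\|L_jh\|_{L^2}\le2^{j/2}\sum_{i\ge j}\|h_i\|_2\le2^{j/2}N_j^{-1/2}.$$

For $i>j$, the map $p\mapsto\mathbb E[(L_jp)\,\bar w^{\otimes j}]$ sends $H_i$ to the symmetric traceless $j$-tensors, and commutes with rotations. By Schur's lemma, it is zero. Hence by Lemma 3,
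$$Z(x):=\operatorname{Re}\sum_{j\le k}N_j(L_jh)(\bar w\cdot x)^j$$
has mean $F(x)$, and by Hölder's inequality, $\|Z(x)\|_{L^{4/3}}\le C^k$.

Changing $\bar w\cdot x$ by at most $\eta/\sqrt{d+k}$ changes $Z(x)$ by at most $\eta W(x)$, where
$$W(x):=\sum_{j\le k}j2^jN_j|L_jh|\big(|w\cdot x|^j+(d+k)^{-j/2}\big).$$
As $N_j\le(d+k)^j$, Cauchy–Schwarz gives $\mathbb EW(x)\le C^k$.

Let $\bar Z$, $\bar W$ denote averages over a batch, and say the batch is good for $x$ if $|\bar Z(x)-F(x)|+\eta\bar W(x)\le C^k\eta$. By (6), for $C$ large this has probability at least $3/4$. By Hoeffding's inequality, more than half the batches are good for $x$, except with probability $e^{-B/8}$. We report the median of the perturbed batch averages, and take a union bound over $\mathcal X$. $\square$

Next, we find a set $\mathcal X$ of size independent of $d$, containing a near-minimizer of
$$\Psi(x):=F(x)+\varepsilon|x|^2.$$
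Its points will be combinations of gradients. As in De et al. (2019), we never compute these gradients, handling them only through inner products.

**Lemma 6.** *Let $d\ge d_0$. There is a one-round strategy making at most $(M/\eta)^C$ evaluations of $h$, and a random vector $\hat x$, such that on a bounded number of likely events:*

1. *$|\hat x|\le1+M^C\eta$, and $|\Psi(\hat x)-\min_X\Psi|\le M^C\eta$;*
2. *the strategy estimates $|\hat x|$ and $\Psi(\hat x)$ to within $M^C\eta$; and*
3. *it estimates each entry of $G^T\hat x$ to within $\eta$.*

*Here $G$ is a known $d\times m$ standard Gaussian matrix, independent of $\hat x$ and the estimates in part 2.*

*Proof.* We begin by constructing the candidates. Let $x^\circ$ minimize $\Psi$ on $X$. The first-order conditions give $\nabla F(x^\circ)=-\lambda x^\circ$, for some $\lambda\ge2\varepsilon$. Draw independent uniform frames $w_1,\dots,w_m$, and for $1\le j\le k$, set
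$$v_{lj}:=N_{j-1}^{1/2}\nabla h_j(w_l),\qquad c_{lj}:=N_{j-1}^{1/2}(\bar w_l\cdot x^\circ)^{j-1}.$$
By Lemma 3 and (3),
$$\mathbb E\sum_jc_{lj}v_{lj}=\nabla F(x^\circ),\qquad\|v_{lj}\|_{L^2}\le C^k,\qquad\|c_{lj}\|_{L^4}\le C^k.$$

Let $V$ be the $d\times2km$ matrix whose columns are the real and imaginary parts of the $v_{lj}/\sqrt m$. We may write
$$-\frac1{\lambda m}\operatorname{Re}\sum_{l,j}c_{lj}v_{lj}=V\alpha^\circ,\qquad|\alpha^\circ|^2=\frac1{\lambda^2m}\sum_{l,j}|c_{lj}|^2.$$
By Hölder's inequality and (6), for an absolute constant $C_2$ it is likely that
$$|V|\le M^{C_2},\qquad|\alpha^\circ|\le M^{C_2},\qquad|V\alpha^\circ-x^\circ|\le M^{C_2}\eta.$$
Let $\mathcal A$ be an $\eta$-net of the ball of radius $M^{C_2}$ in $\mathbb R^{2km}$, with $\log\#\mathcal A\le(M/\eta)^C$. Our candidates are the points $V\alpha$, for $\alpha\in\mathcal A$.

We next show how to measure $V^Tg$. Here $g$ is independent of the $w_l$, and either standard Gaussian, or uniform on $\sqrt d\,S$. For each $l$, let $g^\perp$ be the part of $g$ orthogonal to $a_l$ and $b_l$, and let $E$ be the span of $a_l$, $b_l$ and $g$. We estimate $g\cdot v_{lj}$ by $N_{j-1}^{1/2}|g^\perp|D_j(w_l,g^\perp/|g^\perp|)$. By Lemma 4 and (4), the error is at most
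$$C^jN_{j-1}^{1/2}\big(|g|A_{j+1}(E)+|g-g^\perp|A_j(E)\big).$$

The subspace $E$ is uniformly random, $\mathbb E|g|^2=d$, and $\mathbb E|g-g^\perp|^2=2$. As $N_{j-1}\le(2d)^{j-1}/(j-1)!$, Lemma 2 and Cauchy–Schwarz bound the mean error by $C^jd^{-1/2}$. Thus $4km$ evaluations estimate $V^Tg$ with mean error at most $C^k\sqrt{m/d}$.

We will make at most $(M/\eta)^C$ such measurements. Since $d\ge d_0$, it is likely that all their errors are at most $\eta M^{-C_2}/2$. Each then gives $g\cdot V\alpha$ to within $\eta/2$, for all $\alpha\in\mathcal A$ at once.

To estimate norms, we measure the columns of a $d\times m$ standard Gaussian matrix $G_0$. Given $V$,
$$\mathbb E|V^T(G_0G_0^T/m-I)V|^2\le3|V|^4/m\le M^C\eta^4.$$
It is therefore likely that, for all $\alpha\in\mathcal A$, our measurement of $|G_0^TV\alpha|/\sqrt m$ is within $M^C\eta$ of $|V\alpha|$. Discard those $\alpha$ whose estimated norm exceeds $1+M^C\eta$, with $C$ large enough that we keep the net point nearest $\alpha^\circ$. Those remaining satisfy $|V\alpha|\le1+M^C\eta\le2$.

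To estimate values, we apply Lemma 5, conditionally on $V$, to the candidates of norm at most 2. For each new frame $(a,b)$, we measure $g=\sqrt d\,a$ and $g=\sqrt d\,b$. This gives $\bar w\cdot V\alpha$ to within $\eta/\sqrt{2d}\le\eta/\sqrt{d+k}$, as required.

We thus know $\Psi(V\alpha)$ to within $M^C\eta$, for every remaining $\alpha$. Let $\hat\alpha$ minimize these estimates, and set $\hat x:=V\hat\alpha$. As $\Psi$ is $C^k$-Lipschitz on the ball of radius 2, parts 1 and 2 follow. For part 3, we also measure the columns of an independent Gaussian matrix $G$. None of the evaluation points depends on an observation, so the strategy has one round. $\square$

*Proof of Theorem 1.* We first estimate $\min_Sh$, for a fixed radius $r$. If $d\ge d_0$, Lemma 6 estimates $\min_X\Psi$ to within $\varepsilon$, and thus $\min_Sh$ to within $3\varepsilon$.

If $d<d_0$, we apply Lemma 5 directly, using exact products, to an $\eta$-net of $S$ of size at most $(3/\eta)^d$. This takes at most $d_0(M/\eta)^C$ evaluations. Minimizing the estimates, as in the upper bound of Bull (2011, Theorem 1), we again obtain $\min_Sh$ to within $3\varepsilon$. We also obtain a point $\theta\in S$ with $F(\theta)\le\min_SF+\varepsilon$.

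Now run this procedure independently at each radius $r=1/R,2/R,\dots,1$, where $R:=\lceil\sqrt{8k}/\varepsilon\rceil\le2M$. By Lemma 1, the least value of $f$ on these spheres is within $3\varepsilon$ of $\min f$. The least estimate is thus within $6\varepsilon$ of $\min f$. The total number of evaluations is bounded by a fixed power of $M$. $\square$

### A.3 Minimizers

To prove the upper bound in Theorem 3, we first show that the gradient at $\hat x$ can be measured without knowing $\hat x$.

**Lemma 7.** *In the setting of Lemma 6, one further round of at most $4kd$ evaluations gives a vector $u$ such that, on a bounded number of likely events, $|u-\nabla F(\hat x)|\le M^C\eta$.*

*Proof.* Condition on $x=\hat x$, where $|x|\le2$. Let $g'$ be a new standard Gaussian vector, and $E$ the span of $g'$ and the columns of $G$. Set
$$\rho:=\sqrt{d/m},\qquad y:=GG^Tx/m,\qquad\sigma:=|G^Tx|/m,\qquad z:=y+\mathrm i\sigma g'.$$
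We will show that $\nabla F(z)$ is close to $\nabla F(x)$, replace $z$ by a known multiple of a frame, and then apply Lemma 4.

If $x=0$, then $z=x$. Otherwise, set $\gamma:=G^Tx/|x|$. The part of $G\gamma/|\gamma|$ orthogonal to $x$ is standard Gaussian on $x^\perp$, and independent of $\gamma$. Adding an independent $N(0,1)$ component $\zeta$ along $x$, we obtain a standard Gaussian vector $g$ for which
$$z=\tau x+\sigma(g+\mathrm ig'),\qquad\tau:=(|\gamma|^2-\zeta|\gamma|)/m.$$
It is likely that $|\tau-1|\le M^C/\sqrt m\le1$, and $\sigma\le4/\sqrt m$.

For a symmetric $l$-tensor $T$, we have $\mathbb E|T\cdot(g+\mathrm ig')^{\otimes l}|^2=2^l\,l!\,|T|^2$. Expand each $\nabla h_j(z)$ in powers of $g+\mathrm ig'$, and use (3). On the above event, $|\nabla F(z)-\nabla F(\tau x)|$ is then bounded by a variable of mean at most
$$C^k\sum_{l=1}^k(32l/m)^{l/2}\le M^C/\sqrt m.$$
It is thus likely that
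$$|\nabla F(z)-\nabla F(x)|\le M^C\eta.\tag{7}$$

Next, define $\hat y$ in the same way as $y$, using our estimate of $G^Tx$. Let $a:=\hat y/|\hat y|$, or any unit vector in the range of $G$ if $\hat y=0$. Let $b$ be the unit vector in $E$ orthogonal to that range, with $b\cdot g'>0$. Then $(a,b)$ is a frame $w$, and we set $\hat z:=\sqrt2|\hat y|w$.

Since $d\ge d_0$, the singular values of $(G,g')/\sqrt d$ are likely to be within $\eta$ of one. In that case,
$$|\hat y-y|\le2\eta\rho,\qquad\big||y|-\sigma\sqrt d\big|\le4\eta\rho,\qquad|b-g'/\sqrt d|\le C\eta.$$
Hence $z$ and $\hat z$ lie in the complex span of $E$, have norm at most $C\rho$, and satisfy $|\hat z-z|\le C\eta\rho$.

The subspace $E$ is uniformly random, of dimension $m+1$. By Lemma 2 and (3), it is likely that $\sup_{S\cap E}|\nabla h_j|\le M^C\rho^{1-j}$ for all $j\le k$. Then by (4),
$$|\nabla F(\hat z)-\nabla F(z)|\le M^C\eta.\tag{8}$$

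Finally, let $(\xi_i)$ be a uniformly random orthonormal basis of $E^\perp$. Using at most $4kd$ evaluations, compute
$$u:=\operatorname{Re}\sum_i\xi_i\sum_{j=1}^k(\sqrt2|\hat y|)^{j-1}D_j(w,\xi_i).$$
Writing $P$ for orthogonal projection, Lemma 4 gives
$$|u-\operatorname{Re}P_{E^\perp}\nabla F(\hat z)|^2\le\sum_i\Big(\sum_{j=1}^kC^j\rho^{j-1}A_{j+1}(E+\mathbb R\xi_i)\Big)^2.$$
Each $E+\mathbb R\xi_i$ is uniformly random, of dimension $m+2$. By Lemma 2, the right-hand side has mean at most $C^kd\rho^{-4}=C^km^2/d$. We also have $\mathbb E|P_E\nabla F(x)|^2\le C^km/d$. As $d\ge d_0$, both quantities are likely to be at most $\eta^2$, and the result follows from (7) and (8). $\square$

*Proof of Theorem 3, upper bound.* Run the strategy of Theorem 1, and fix the radius $r$ with least estimate. Then $\min_Sh\le\min f+9\varepsilon$. It suffices to find $\theta\in S$ with $F(\theta)\le\min_SF+20\varepsilon$, as then $f(r\theta)\le\min f+31\varepsilon$.

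If $d<d_0$, we already have such a point. Otherwise, the choice of $r$ is independent of $G$, so we may obtain $u$ from Lemma 7. We will show that $-u$ points towards $\hat x$.

Let $x'$ be the projection of $\hat x$ onto $X$, so that $\Psi(x')\le\min_X\Psi+M^C\eta$. Let $L=C^k$ be a Lipschitz constant for $\nabla\Psi$ on $X$, and $x''$ the projection of $x'-\nabla\Psi(x')/L$ onto $X$. The descent inequality for a projected gradient step gives
$$\Psi(x'')\le\Psi(x')-\tfrac12L|x''-x'|^2,$$
so $|x''-x'|\le M^C\sqrt\eta$.

As $X$ is a ball, $x'-\nabla\Psi(x')/L=tx''$ for some $t\ge1$. Rearranging,
$$\nabla F(x')=-\lambda x''+(L-2\varepsilon)(x'-x''),\qquad\lambda:=2\varepsilon+L(t-1)\ge2\varepsilon.$$
Since $1/\lambda\le M$, we obtain $|\hat x+u/\lambda|\le M^C\sqrt\eta$.

We do not know $\lambda$, but we do have an estimate $s$ of $|\hat x|$. Set $\tilde x:=-\min(s,1)\,u/|u|$, or $\tilde x:=0$ if $u=0$. Then $\tilde x\in X$ and $|\tilde x-\hat x|\le M^C\sqrt\eta$, so
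$$F(\tilde x)\le\Psi(\tilde x)\le\min_X\Psi+\varepsilon\le\min_SF+2\varepsilon.$$

Draw $\theta\in S$ from the harmonic measure at $\tilde x$, taking $\theta=\tilde x$ if $\tilde x\in S$. As $F$ is harmonic, $F(\theta)$ has conditional mean $F(\tilde x)$. By Markov's inequality, $F(\theta)\le\min_SF+20\varepsilon$ with probability at least $0.9$. $\square$

### A.4 Lower Bounds

We will use random functions of the following form.

**Lemma 8.** *Set $\gamma_j(r):=\omega_j^{-1/2}\int e^{-t(1+r^2)/2}\,(t^j/j!)\,d\mu(t)$. For $j$-tensors $T_j$, the function*
$$f(x)=\sum_j\gamma_j(|x|)\,T_j\cdot x^{\otimes j}$$
*satisfies $\|f\|_{\mathcal H}^2\le\sum_j|T_j|^2$. Moreover, $\gamma_j(1)=\sqrt{\omega_j}$, and $\kappa_j:=\max_{0\le r\le1}r^j\gamma_j(r)$ lies in $[\sqrt{\omega_j},1]$.*

*Proof.* The kernel has the feature map
$$x\mapsto\big(e^{-t|x|^2/2}(t^j/j!)^{1/2}x^{\otimes j}\big)_j\in\bigoplus_jL^2\big(\mu;(\mathbb R^d)^{\otimes j}\big).$$
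The function $f$ is its inner product with $\big(\omega_j^{-1/2}e^{-t/2}(t^j/j!)^{1/2}T_j\big)_j$, which has squared norm $\sum_j|T_j|^2$. The bound $\kappa_j\le1$ follows from Cauchy–Schwarz. $\square$

Each random $f$ below will lie in the unit ball with probability at least $0.98$, so a strategy as in Definition 2 must succeed on it with probability at least $0.73$.

We will also use a standard property of a standard Gaussian vector observed through adaptively chosen linear functionals. After Gram–Schmidt orthonormalization of the functionals, the observations are independent $N(0,1)$. Given them, the remainder of the vector is standard Gaussian on the unobserved subspace.

To prove Theorem 2, we hide a peak beneath a small Gaussian polynomial. Spiked Gaussian instances of degree two appear in Simchowitz et al. (2018). In higher degrees, we exploit the fact that each evaluation factorizes as a tensor product.

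*Proof of Theorem 2.* For part 1, let $j$ range over $k\le j\le\sqrt d$, and set $\Omega:=\sum_j\omega_j$. We may assume $\sqrt\Omega\ge100\varepsilon$.

Let $\psi_l(x)$ be the tensor $x^{\otimes l}$, with all entries having a repeated index set to zero. Define
$$\varphi_j(x):=\psi_{j'}(x)\otimes\psi_{j''}(x),\qquad j':=\lfloor j/2\rfloor,\quad j'':=\lceil j/2\rceil.$$
As $\varphi_j(x)$ is a fixed orthogonal projection of $x^{\otimes j}$, these tensors span a space $U_j$ of dimension at most
$$q_j:=\binom{d+j-1}j\le2d^j/j!,$$
and $T\cdot x^{\otimes j}=T\cdot\varphi_j(x)$ for $T\in U_j$.

Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. Then $|\varphi_j(u)|^2\ge\prod_{i<j}(1-i/d)\ge1/2$. Distinct square-free monomials in $u$ are orthogonal, so for any $l$-tensor $T$,
$$\mathbb E(T\cdot\psi_l(u))^2\le l!\,d^{-l}|T|^2.\tag{9}$$

Let the $G_j$ be independent standard Gaussians on $U_j$. For $\chi\in\{0,1\}$, define $f_\chi$ by Lemma 8, with
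$$T_j:=\tfrac1{10}(\omega_j/\Omega)^{1/2}\big(q_j^{-1/2}G_j-\chi\varphi_j(u)\big).$$
By Markov's inequality, $\|f_\chi\|_{\mathcal H}\le1$ with probability at least $80/81$.

The map $\varphi_j$ is $j$-Lipschitz on $X$, and vanishes at the origin. By the Sudakov–Fernique inequality,
$$\mathbb E\sup|f_0|\le\sum_j2j\sqrt{d/q_j}\le Cd^{-1/2}.$$
Hence with probability at least $0.99$, $\sup|f_0|\le\varepsilon$. On that event, $\min f_0\ge-\varepsilon$, while
$$f_1(u)\le\varepsilon-\sqrt\Omega/20\le-4\varepsilon.$$
A successful strategy therefore identifies $\chi$ with probability at least $0.72$. The two laws of its data must be at least $0.44$ apart in total variation.

We now bound this distance, fixing the strategy's internal randomness. Suppose each evaluation reveals $T_j\cdot\varphi_j(x_i)$ for every $j$; this can only increase the distance. Let $P_j$ project onto the span of $\varphi_j(x_1),\dots,\varphi_j(x_n)$, and set
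$$\Sigma:=\sum_jq_j|P_j\varphi_j(u)|^2.$$

The range of $P_j$ lies in $W_{j'}\otimes W_{j''}$, where $W_l$ is the span of $\psi_l(x_1),\dots,\psi_l(x_n)$. Thus
$$|P_j\varphi_j(u)|\le|P_{W_{j'}}\psi_{j'}(u)|\,|P_{W_{j''}}\psi_{j''}(u)|.$$
When $\chi=0$, the design is independent of $u$. As $\dim W_l\le n$, by (9) and Cauchy–Schwarz,
$$\mathbb E_0\sqrt\Sigma\le n\sum_j\Big(\frac{q_j\,j'!\,j''!}{d^j}\Big)^{1/2}\le\sqrt2\,n\sum_{j\ge k}\binom j{j'}^{-1/2}\le Cn2^{-k/3}.$$

Given $u$, the likelihood ratio is $e^{Y-\Sigma/2}$. Under $\chi=0$, $Y$ is the final value of a martingale whose predictable quadratic variation ends at $\Sigma$. Stop this martingale before its variation first exceeds $\delta^2$. The stopped value has mean modulus at most $\delta$, and equals $Y$ when $\Sigma\le\delta^2$. Averaging over $u$, the total variation distance is thus at most
$$\mathbb E_0(1-e^{Y-\Sigma/2})^+\le\delta^{-1}\mathbb E_0\sqrt\Sigma+\delta+\delta^2/2.$$
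Taking $\delta=0.1$, we conclude $n\ge c2^{k/3}$.

For part 2, we may assume $n<d$. Take $f(x)=\gamma_1(|x|)\,v\cdot x$, so $\min f=-\kappa_1|v|$. Let $v\sim N(0,s^2I/d)$, where $s$ is either $1/2$ or $1/2+5\varepsilon/\kappa_1$. With probability at least $0.99$, $|v|$ is within $\varepsilon$ of $s$, so a successful strategy distinguishes the two cases. Its data reduce to $n$ independent $N(0,s^2/d)$ variables, whose two laws have Kullback–Leibler divergence at most $Cn\varepsilon^2/\kappa_1^2$. The result follows from Pinsker's inequality. $\square$

*Proof of Theorem 3, lower bound.* Take $f$ as in the previous paragraph, with $s=1/2$. With probability at least $0.99$, $0.4\le|v|\le1$.

Treat the reported point $x$ as a further evaluation, and let $P$ project onto the span of all $n+1$ points. Then $|f(x)|\le\kappa_1|Pv|$, and $\mathbb E|Pv|^2\le(n+1)/4d$. For $\varepsilon\le\kappa_1/10$, a successful strategy must have $|Pv|\ge0.3$ with probability at least $0.72$. Hence $n+1\ge d/4$. $\square$

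*Proof of Theorem 4.* We first bound $n_{\rm fix}$. Let $G$ be a $d\times d$ standard Gaussian matrix, $u$ uniform on $S$, and $v\sim N(0,I/d)$, all independent. Set $\delta:=100\varepsilon/\kappa_2\le1$, and
$$f(x):=\tfrac1{10}\gamma_2(|x|)\,x^T(G/d+\delta uv^T)x.$$
The symmetric part of $uv^T$ has least eigenvalue $(u\cdot v-|v|)/2$. With probability at least $0.99$, this is at most $-0.45$, while $\|G\|_{\rm op}/d\le\delta/100$ and $\|f\|_{\mathcal H}\le1$. A reported point $r\theta$, with $\theta\in S$, then has
$$f(r\theta)-\min f\ge10\varepsilon\,(0.43-|\theta\cdot v|).$$
A successful strategy thus satisfies $\mathbb E(\theta\cdot v)^2\ge0.07$.

Now fix the design, which is independent of $f$, and afterwards reveal $u$. The data are equivalent to the numbers $B_i\cdot G+\delta d\,u^TB_iv$, for at most $n$ orthonormal matrices $B_i$ not depending on $u$. We thus observe $H\sqrt d\,v$ in standard Gaussian noise, where $H$ has rows $\delta\sqrt d\,u^TB_i$, and $\mathbb E|H|^2\le\delta^2n$.

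The posterior covariance of $\sqrt d\,v$ is at most $I$. Given $u$, its posterior mean has expected squared norm
$$\operatorname{tr}\big(H^TH(I+H^TH)^{-1}\big)\le|H|^2.$$
Hence $\mathbb E(\theta\cdot v)^2\le(1+\delta^2n)/d$, and $n\ge cd/\delta^2\ge c\,\omega_2d/\varepsilon^2$.

To bound $n_{\rm app}$, set $s:=\lfloor\kappa_2^2/(100\varepsilon^2)\rfloor\in[1,d/2]$, and $N:=s(d-s)$. Write $x=(x',x'')\in\mathbb R^s\times\mathbb R^{d-s}$. For an $s\times(d-s)$ standard Gaussian matrix $G$, take
$$f(x):=\gamma_2(|x|)\,x'^TGx''/(2\sqrt N).$$

After $n\le N/2$ adaptive evaluations, the unobserved part $G'$ of $G$ satisfies $|G'|^2\ge N/4$ with probability at least $0.99$. Reversing the sign of $G'$ preserves both the data and the law of $f$. On this event, however, it changes $f$ in supremum norm by
$$\frac{\kappa_2\|G'\|_{\rm op}}{2\sqrt N}\ge\frac{\kappa_2}{4\sqrt s}>2\varepsilon.$$
The strategy thus succeeds with probability at most $0.51$, so $n_{\rm app}>N/2\ge c\,\omega_2d/\varepsilon^2$. $\square$
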